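# A necessary and sufficient mesh condition for the $P_1$ approximation of Monge's problem in a convex polygon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monge's problem with a Finsler cost can be discretized by imposing the Kantorovich gradient constraint on piecewise affine functions. We determine when this scheme converges for conforming triangulations of a planar convex polygon, with no assumption on their angles. It converges for all data if and only if a weighted circumradius of the mesh tends to zero, a condition which does not depend on the metric. For the Euclidean cost, this radius gives the worst-case error up to a logarithm. The proof rests on an approximation theorem: on every such triangulation, $|x|^2/2$ is, up to an absolute constant, the hardest function to approximate in the Lipschitz seminorm among those with Hessian bounded by one. The three-dimensional analogue of this theorem is false.

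**Keywords:** Monge's problem, Finsler distance, degenerate triangulations, maximum angle condition.

**MS Classification:** 65N30, 65N50, 49Q22.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be an open convex polygon of diameter $\ell$. A *datum* is a difference $f=f^+-f^-$ of two probability measures on $\overline\Omega$. A *Finsler metric* is a continuous function $L$ on $\overline\Omega\times\mathbb R^2$ such that each $L(x,\cdot)$ is a norm and $|\xi|/C_L\le L(x,\xi)\le C_L|\xi|$. Writing $L^*(x,\cdot)$ for the dual norm, Kantorovich duality expresses the cost of transporting $f^-$ to $f^+$ as

$$\mathrm{MK}(L,f)=\max\{\langle u,f\rangle:\ u\text{ Lipschitz},\ L^*(x,\nabla u(x))\le1\text{ a.e.}\}.\tag{1.1}$$

Let $\mathcal T$ be a conforming triangulation of $\overline\Omega$, let $h$ be the largest diameter of its triangles, and let $E_{\mathcal T}$ be the space of continuous functions which are affine on each of them. Benamou, Carlier and Hatchi [4] choose a point $x_T$ in each triangle and replace (1.1) by

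$$\mathrm{MK}_{\mathcal T}(L,f)=\max\{\langle u,f\rangle:\ u\in E_{\mathcal T},\ L^*(x_T,\nabla u|_T)\le1\text{ for all }T\in\mathcal T\}.\tag{1.2}$$

They prove convergence assuming that the Lagrange interpolants of every $C^1$ function converge in $W^{1,\infty}$. Some assumption is needed, because every triangle imposes its constraint, however small its area. We ask exactly which sequences of triangulations make (1.2) converge, and whether the answer depends on the metric.

The answer involves a single number, the value of a finite-dimensional convex problem:

$$\rho(\mathcal T):=\min_{q\in E_{\mathcal T}}\|\nabla q-\nabla Q\|_{L^\infty(\Omega)},\qquad Q(x):=\tfrac12|x|^2.\tag{1.3}$$

We call it the *weighted circumradius* of $\mathcal T$. Theorem 4.2 shows that the scheme converges for all data if and only if $\rho(\mathcal T)\to0$, whatever $L$ is. Moreover, if the scheme asymptotically recovers a fixed positive fraction of the cost for one metric and all data, then it converges for every metric. The main step is Theorem 3.3, which gives an absolute constant $C$ such that

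$$\min_{u\in E_{\mathcal T}}\|\nabla u-\nabla v\|_{L^\infty(\Omega)}\le C\rho(\mathcal T)\|D^2v\|_\infty\qquad\text{for all }v\in C^{1,1}(\mathbb R^2).\tag{1.4}$$

Lagrange interpolation does not satisfy (1.4). We obtain $u$ from a discrete obstacle problem.

Degenerate meshes have mostly been studied in the $H^1$ norm. The maximum angle condition [2] and the weaker circumradius condition [10] are sufficient for convergence, but refinements of good meshes show that they are not necessary [9]. For divergent examples, see [2] and [12]. The closest work that we know is by Kučera [11], who gives a necessary condition in terms of bands of flat triangles and sufficient conditions in terms of their clusters, with a gap between the two. Estimate (1.4) closes the corresponding gap in the Lipschitz seminorm, at every rate of convergence. We do not claim a characterization in $H^1$. Other finite element treatments of Monge's problem can be found in [3] and [13]. For finite volume and graph discretizations of optimal transport, the limit cost may depend on the mesh [8], [14]. Theorem 4.2 shows that (1.2) can never converge to the cost of a different Finsler distance.

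Three ingredients are borrowed. Weighted circumcentres come from power diagrams [1]. The one-sided slope condition of section 2.3 is, up to sign, the subsolution inequality for the Hopf–Lax scheme of [5]. The planarity argument of section 3.2 adapts the classical proofs of Tutte's embedding theorem [15] (see also [7]), in the spirit of Radó's gradient bound for saddle surfaces.

Section 2 relates $\rho$ to the geometry of the mesh and to random walks. Section 3 proves (1.4). The convergence criterion, error bounds and examples are in section 4.

## 2 Reformulations

We identify an element of $E_{\mathcal T}$ with its values at the nodes, and write $\rho=\rho(\mathcal T)$.

### 2.1 Weighted circumcentres

Give each node $a$ a weight $w_a\in\mathbb R$. The weighted circumcentre $c_T(w)$ is the point $c$ for which $|c-a|^2-w_a$ is the same at the three vertices of $T$. Expanding the square shows that $c_T(w)=\nabla q|_T$, where $q(a)=Q(a)-w_a/2$. Hence

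$$\rho=\min_w\ \max_{T\in\mathcal T}\ \max_{a\text{ vertex of }T}|c_T(w)-a|.\tag{2.1}$$

Taking $w=0$ shows that $\rho$ is at most the largest circumradius. We also have $h/2\le\rho\le\ell$, the second inequality coming from an affine $q$.

For later use, fix a minimizer $q$ in (1.3). The function $e=q-Q$ is $\rho$-Lipschitz on $\overline\Omega$, and we extend it to $\mathbb R^2$ with the same constant. For $y\in\mathbb R^2$, set

$$q_y(x):=\tfrac12|x-y|^2+e(x)-e(y).\tag{2.2}$$

This function is affine on each $T\in\mathcal T$, with gradient $\nabla q|_T-y$.

### 2.2 Random walks

A *walk* is a finite sequence $X=(X_0,\dots,X_n)$ of random points of $\overline\Omega$, each taking finitely many values, with $X_0$ deterministic. We require that, given $X_0,\dots,X_i$, some triangle contains $X_i$ and all possible values of $X_{i+1}$. The total drift of the walk is

$$\mathrm{dr}(X):=\sum_{i<n}\mathbb E\,\big|\mathbb E[X_{i+1}\mid X_0,\dots,X_i]-X_i\big|.$$

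Since each step takes place in one triangle,

$$\mathbb E\,u(X_n)-u(X_0)\le\|\nabla u\|_\infty\,\mathrm{dr}(X)\qquad\text{for all }u\in E_{\mathcal T}.\tag{2.3}$$

Thus the scheme charges only for the drift. To measure the remaining displacement, define for $\Lambda\ge1$

$$\delta_\Lambda:=\sup_X\big\{\mathbb E|X_n-X_0|-\Lambda\,\mathrm{dr}(X)\big\}.$$

**Lemma 2.1.** *We have $h/2\le\delta_\Lambda\le\ell$ and $\delta_5\le2\rho$.*

*Proof.* The bound by $\ell$ is clear. A symmetric jump from the midpoint of a longest edge to its endpoints has no drift, so $\delta_\Lambda\ge h/2$.

Given a walk $X$, define on $\overline\Omega$

$$F(x):=\min_{y\in\overline\Omega}\big\{|y-X_0|+q_y(x)/\rho\big\}.$$

With $t=|x-y|$, the expression in braces is at least $|x-X_0|+t^2/(2\rho)-2t$. It equals $|x-X_0|$ when $y=x$. Hence a minimizer satisfies $t\le4\rho$, and

$$|x-X_0|-2\rho\le F(x)\le|x-X_0|.$$

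For such a minimizer and any triangle $T\ni x$, the vector $p=(\nabla q|_T-y)/\rho$ has norm at most $5$, and $F(x')\le F(x)+p\cdot(x'-x)$ for $x'\in T$. Taking conditional expectations and summing gives $\mathbb EF(X_n)\le F(X_0)+5\,\mathrm{dr}(X)$. Therefore $\mathbb E|X_n-X_0|\le2\rho+5\,\mathrm{dr}(X)$. □

### 2.3 One-sided slopes

Let $S_\Lambda$ be the set of $b\in E_{\mathcal T}$ such that

$$b(x)\le b(a)+\Lambda|x-a|\quad\text{for every triangle }T,\text{ vertex }a\text{ of }T\text{ and }x\in T.\tag{2.4}$$

Such a function is $\Lambda$-Lipschitz along each edge, although its gradient may be very large on a flat triangle. A nodewise infimum of elements of $S_\Lambda$ belongs to $S_\Lambda$ whenever it is finite.

**Lemma 2.2.** *If $\delta\ge\delta_\Lambda$, then*

$$\begin{gathered}\text{for every }y\in\mathbb R^2\text{ there is }b_y\in S_\Lambda\text{ such that}\\ |a-y|\le b_y(a)\le|a-y|+\delta\ \text{ at every node }a.\end{gathered}\tag{2.5}$$

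*Proof.* Let $b_y(a)$ be the supremum of $\mathbb E|X_n-y|-\Lambda\,\mathrm{dr}(X)$ over the walks starting at $a$. The stationary walk gives the lower bound, and the triangle inequality gives the upper bound.

Let $a$ be a vertex of $T$, and write $x\in T$ as a convex combination $\sum\lambda_ia_i$ of the vertices. A walk may jump from $a$ to $a_i$ with probability $\lambda_i$ and then follow any walk starting at $a_i$, padded with stationary steps if necessary. The first step has drift $|x-a|$. Thus $b_y(a)\ge\sum\lambda_ib_y(a_i)-\Lambda|x-a|$, which is (2.4). □

## 3 Approximation on an arbitrary triangulation

We now show that, in the plane, the one-sided information (2.5) is enough to control full gradients.

### 3.1 Extension of the mesh

The exterior of $\Omega$ consists of half-strips erected orthogonally on the boundary edges of $\mathcal T$, and of one sector at each corner. Cut the half-strips into rectangles of height $h/2$ and the sectors into rhombi of side $h/2$. Then cut each rectangle and each rhombus along a shortest diagonal.

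This extends $\mathcal T$ to a locally finite conforming triangulation $\widetilde{\mathcal T}$ of $\mathbb R^2$, with diameters at most $3h/2$. We define $\widetilde E$ and $\widetilde S_\Lambda$ on it as before. We shall use the following three facts.

**(F1)** If an affine function has slope at most $M$ along the edges of a new triangle, its gradient $p$ satisfies $|p|\le2M$. Indeed, the largest angle of that triangle lies in $[\pi/3,\pi/2]$. The unit vectors $\tau_1,\tau_2$ along its sides therefore satisfy $(p\cdot\tau_1)^2+(p\cdot\tau_2)^2\ge|p|^2/2$.

**(F2)** If $b\in\widetilde S_\Lambda$ and $b(x)-p\cdot x$ is no larger at a node $a$ than at its neighbours, then $|p|\le\Lambda$. Indeed, $p\cdot(x-a)\le b(x)-b(a)\le\Lambda|x-a|$ for all $x$ near $a$.

**(F3)** Every node $a$ is interior to the convex hull of its neighbours. We can thus fix weights $\pi_{aa'}>0$, indexed by the neighbours $a'$, with $\sum_{a'}\pi_{aa'}=1$ and $\sum_{a'}\pi_{aa'}a'=a$. The operator

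$$Au(a):=\sum_{a'}\pi_{aa'}u(a')$$

is order preserving, fixes affine functions, and satisfies $v\le Av$ for convex $v$.

### 3.2 A planarity lemma

Let $g\in\widetilde E$. A node $a$ is a *pit* of $g$ if $g(a)\le g(a')$ for all its neighbours $a'$, with at least one strict inequality. It is a *peak* if it is a pit of $-g$. Note that $g<Ag$ at a pit and $g>Ag$ at a peak.

**Lemma 3.1.** *Let $g\in\widetilde E$ and $t\in\mathbb R$.*

1. *Every bounded component of $\{g<t\}$ contains a pit, and every bounded component of $\{g>t\}$ contains a peak.*
2. *Assume that $\{g<t\}$ and $\{g>t\}$ are connected, that no pit or peak has value $t$, and that $g\equiv t$ on at most finitely many triangles. Then there is no triangle on which $g\equiv t$.*

*Proof.* Let $U$ be a bounded component of $\{g<t\}$. The minimum of $g$ over $\overline U$ is attained in $U$, and at a node because $g$ is piecewise affine. A minimizing node has no lower neighbour, and any neighbour with the same value is again a minimizing node of $U$. There are finitely many such nodes, whereas the graph of $\widetilde{\mathcal T}$ is infinite and connected. So one of them has a higher neighbour and is a pit. Peaks are treated in the same way.

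For the second statement, suppose that $g\equiv t$ on a triangle $T$. Let $\mathcal F$ be the finite family of triangles reached from $T$ by crossing edges between triangles on which $g\equiv t$. Choose three extreme points $a_1,a_2,a_3$ of the convex hull of $\bigcup\mathcal F$. They are nodes.

If all the neighbours of $a_i$ had value $t$, all the triangles around $a_i$ would belong to $\mathcal F$, and $a_i$ would not be extreme. Since $a_i$ is neither a pit nor a peak, it has both a higher and a lower neighbour.

Let $U_1=\{g>t\}$ and $U_2=\{g<t\}$. Let $U_3$ be the union of the open triangles of $\mathcal F$ and of the open edges shared by two of them. These three sets are open, connected and disjoint, and contain no $a_i$. Each $a_i$ is the endpoint of an open segment in each $U_j$.

Join $a_1$ to $a_2$ by a simple polygonal arc through $U_j$. Then join $a_3$ to this arc through $U_j$, stopping at the first intersection. This gives a point of $U_j$ connected to $a_1,a_2,a_3$ by three arcs which meet only at that point. Doing so for $j=1,2,3$ draws the complete bipartite graph $K_{3,3}$ in the plane without crossings, which is impossible. □

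### 3.3 The obstacle problem

Below, Hessians are measured in the operator norm.

**Proposition 3.2.** *Assume (2.5) for some $\Lambda\ge1$ and $\delta\ge3h/2$. Then for every $v\in C^{1,1}(\mathbb R^2)$ there is $u\in E_{\mathcal T}$ such that*

$$\|\nabla u-\nabla v\|_{L^\infty(\Omega)}\le600\,\Lambda\delta\,\|D^2v\|_\infty.$$

*Proof.* By homogeneity and the decomposition $v=(v+2Q)-2Q$, it suffices to obtain the bound $300\Lambda\delta$ when $I\le D^2v\le3I$. All triangles of $\widetilde{\mathcal T}$ have diameter at most $\delta$.

**Step 1: extension of $b_y$.** Let $P$ be the nearest-point projection onto $\overline\Omega$. It sends the endpoints of any edge of a new triangle either to one boundary node or to the endpoints of a boundary edge. At each new node, set

$$b_y(a):=|a-y|+b_y(Pa)-|Pa-y|.$$

The bounds in (2.5) remain true. Along the edges of the new triangles, $b_y$ has slope at most $\Lambda+2\le3\Lambda$. By (F1), $b_y\in\widetilde S_{6\Lambda}$.

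**Step 2: the obstacle.** For nodes $y$ and $a$, define

$$\varphi_y(x):=v(y)+\nabla v(y)\cdot(x-y)+9\delta\,b_y(x),$$

$$\psi(a):=\min\{\varphi_y(a):\ y\text{ a node},\ |y-a|\le3\delta\}.$$

If $s=|y-a|\le3\delta$, then

$$\varphi_y(a)\ge v(a)-\tfrac32s^2+9\delta s\ge v(a)+\tfrac92\delta s.$$

On the other hand, $\varphi_a(a)\le v(a)+9\delta^2$. Hence $v\le\psi\le v+9\delta^2$ at the nodes, and a minimizing $y$ satisfies $|y-a|\le2\delta$. This $y$ is then admissible in the definition of $\psi(a')$ for every neighbour $a'$ of $a$. To sum up, for every node $a$ there is a node $y$ with

$$|y-a|\le2\delta,\qquad\psi(a)=\varphi_y(a),\qquad\psi\le\varphi_y\text{ at the neighbours of }a.\tag{3.1}$$

**Step 3: the approximation.** Let $u\in\widetilde E$ be the nodewise supremum of all $w$ such that $w\le\psi$ and $w\le Aw$ at every node. Then $u\le Au$. Moreover

$$u(a)<Au(a)\ \Longrightarrow\ u(a)=\psi(a),\tag{3.2}$$

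since otherwise $u(a)$ could be increased.

The function $v$ is one of the competitors, so $v\le u\le v+9\delta^2$ at the nodes. The interpolant of $v$ lies between $v$ and $v+\frac32\delta^2$. Consequently $v\le u\le v+11\delta^2$ on $\mathbb R^2$.

**Step 4: the gradient.** Fix $T\in\mathcal T$. Let $p=\nabla u|_T$, and let $z$ be the point where $\nabla v(z)=p$. The function

$$g(x):=u(x)-v(z)-p\cdot(x-z)$$

has a constant value $t$ on $T$, and

$$\tfrac12|x-z|^2\le g(x)\le\tfrac32|x-z|^2+11\delta^2.\tag{3.3}$$

Since $g\le Ag$, it has no peak.

Let $a$ be a pit of $g$, and take $y$ as in (3.1). By (3.2), $u(a)=\varphi_y(a)$, while $u\le\varphi_y$ at the neighbours of $a$. Thus $\varphi_y(x)-p\cdot x$ is no larger at $a$ than at its neighbours. Strong convexity of $v$ and (F2) give

$$|y-z|\le|\nabla v(y)-p|\le9\delta\cdot6\Lambda.$$

All pits therefore lie in the closed disc $Z$ of centre $z$ and radius $56\Lambda\delta$.

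We claim that $t\le\max_Zg$. Suppose not. Then no pit has value $t$, and (3.3) shows that $g\equiv t$ on only finitely many triangles. By the first part of Lemma 3.1, $\{g>t\}$ has no bounded component. It contains the exterior of a disc, so it is connected. Every component of $\{g<t\}$ is bounded, so it contains a pit and meets $Z$. Since $Z\subset\{g<t\}$, this set is connected too. The second part of Lemma 3.1 now contradicts $g\equiv t$ on $T$.

The claim and (3.3) give, for $x\in T$,

$$|x-z|^2\le2t\le3(56\Lambda\delta)^2+22\delta^2\le(100\Lambda\delta)^2.$$

Hence $|\nabla v(x)-p|\le3|x-z|\le300\Lambda\delta$. □

We can now prove (1.4).

**Theorem 3.3.** *For every conforming triangulation of a planar convex polygon,*

$$\rho\ \le\ \sup_{\substack{v\in C^{1,1}(\mathbb R^2)\\ \|D^2v\|_\infty\le1}}\ \min_{u\in E_{\mathcal T}}\|\nabla u-\nabla v\|_{L^\infty(\Omega)}\ \le\ 18000\,\rho.$$

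*Moreover, $\rho\le1800\,\Lambda\delta_\Lambda$ for every $\Lambda\ge1$.*

*Proof.* The choice $v=Q$ gives the first inequality. By Lemmas 2.1 and 2.2, Proposition 3.2 applies with $\delta=3\delta_\Lambda$. So the supremum, and hence $\rho$, is at most $1800\Lambda\delta_\Lambda$. It remains to take $\Lambda=5$ and use $\delta_5\le2\rho$. □

In particular, $\rho$ and $\delta_5$ are comparable. A mesh approximates badly only when it carries a walk which travels far with comparatively little drift.

## 4 Results

### 4.1 The convergence criterion

Define the worst-case error and the modulus of continuity of $L$ by

$$\mathrm{err}(L,\mathcal T):=\sup_f|\mathrm{MK}(L,f)-\mathrm{MK}_{\mathcal T}(L,f)|,$$

$$\omega(s):=\sup\{|L(x,\xi)-L(y,\xi)|:\ |x-y|\le s,\ |\xi|=1\}.$$

Convexity of $\Omega$ gives $\omega(\lambda s)\le(1+\lambda)\omega(s)$. We also have

$$L^*(x,p)\le\big(1+C_L\omega(|x-y|)\big)L^*(y,p).\tag{4.1}$$

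All competitors in (1.1) and (1.2) are $C_L$-Lipschitz, so both values lie in $[0,C_L\ell]$.

**Proposition 4.1.** *There are $c,C>0$, depending only on $\Omega$ and $C_L$, such that for every $\mathcal T$ and every choice of the points $x_T$,*

$$c\rho\le\mathrm{err}(L,\mathcal T)\le C\big(\sqrt\rho+\omega(\sqrt\rho)\big).\tag{4.2}$$

*Moreover, for every $\kappa\in(0,1]$ there is a datum $f$, with $f^-$ a Dirac mass, such that*

$$\mathrm{MK}_{\mathcal T}(L,f)\le\kappa\,\mathrm{MK}(L,f)-c\kappa^2\rho.\tag{4.3}$$

*Proof.* Set $\Lambda=C_L^2/\kappa$, and choose a walk with $\mathbb E|X_n-X_0|-\Lambda\,\mathrm{dr}(X)\ge\delta_\Lambda/2$. Let $f^-$ and $f^+$ be the laws of $X_0$ and $X_n$. Testing (1.1) with $|x-X_0|/C_L$, and using (2.3) for (1.2), we get

$$\kappa\,\mathrm{MK}(L,f)-\mathrm{MK}_{\mathcal T}(L,f)\ge\frac\kappa{C_L}\mathbb E|X_n-X_0|-C_L\,\mathrm{dr}(X)\ge\frac{\kappa\,\delta_\Lambda}{2C_L}.$$

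By Theorem 3.3, this is at least $\kappa^2\rho/(3600\,C_L^3)$. This proves (4.3), and the case $\kappa=1$ gives the lower bound in (4.2).

For the upper bound, write $\theta=\sqrt\rho+\omega(\sqrt\rho)$. By (4.1) and $h\le2\rho\le2\sqrt{\ell\rho}$,

$$\mathrm{MK}_{\mathcal T}(L,f)\le(1+C_L\omega(h))\,\mathrm{MK}(L,f)\le\mathrm{MK}(L,f)+C\theta.$$

Conversely, extend a solution $u$ of (1.1) to a $C_L$-Lipschitz function on $\mathbb R^2$. Fix a smooth probability density $\zeta$ with compact support in $\Omega$. Put $t=\sqrt{\rho/\ell}\le1$ and

$$v(x):=\int u((1-t)x+ty)\,\zeta(y)\,dy.$$

Then $\|D^2v\|_\infty\le C/t$. On $\overline\Omega$ we have $|v-u|\le C_Lt\ell$, and (4.1) gives $L^*(x,\nabla v(x))\le1+C_L\omega(t\ell)$.

Theorem 3.3 provides $w\in E_{\mathcal T}$ with $\|\nabla w-\nabla v\|_\infty\le C\sqrt\rho$. It follows that

$$L^*(x_T,\nabla w|_T)\le1+C\theta\quad\text{for all }T,\qquad\langle w,f\rangle\ge\mathrm{MK}(L,f)-C\theta.$$

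Testing (1.2) with $w/(1+C\theta)$ completes the proof. □

This leads to the answer to our question.

**Theorem 4.2.** *Let $(\mathcal T_n)$ be any sequence of conforming triangulations of the convex polygon $\overline\Omega\subset\mathbb R^2$, with any choice of the points $x_T$. The following are equivalent.*

- *(a) $\rho(\mathcal T_n)\to0$.*
- *(b) For every $v\in C^1(\overline\Omega)$, $\min_{u\in E_{\mathcal T_n}}\|\nabla u-\nabla v\|_\infty\to0$.*
- *(c) For every Finsler metric $L$ and every datum $f$, $\mathrm{MK}_{\mathcal T_n}(L,f)\to\mathrm{MK}(L,f)$.*
- *(d) There are a Finsler metric $L$ and $\kappa\in(0,1]$ such that $\liminf_n\mathrm{MK}_{\mathcal T_n}(L,f)\ge\kappa\,\mathrm{MK}(L,f)$ whenever $f^-$ is a Dirac mass.*

*If these conditions hold and the probability measures $f_n^\pm$ converge weakly to $f^\pm$, then zero-mean solutions $u_n$ of (1.2) for $(\mathcal T_n,f_n)$ are relatively compact in $C(\overline\Omega)$, and their cluster points solve (1.1).*

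*Proof.* Restrictions of $C_c^\infty(\mathbb R^2)$ functions are dense in $C^1(\overline\Omega)$, so Theorem 3.3 shows that (a) implies (b). The converse follows by taking $v=Q$. By (4.2), (a) implies (c), and (c) clearly implies (d).

Assume (d), and suppose that $\rho(\mathcal T_n)\ge\rho_0>0$ along a subsequence. Let $f_n$ be the data given by (4.3). After a further extraction, $f_n^\pm$ converge weakly to $f^\pm$, and $f^-$ is a Dirac mass. By Ascoli's theorem, $\langle u,f_n-f\rangle\to0$ uniformly over $C_L$-Lipschitz functions $u$. We may therefore pass to the limit in (4.3):

$$\liminf_n\mathrm{MK}_{\mathcal T_n}(L,f)\le\kappa\,\mathrm{MK}(L,f)-c\kappa^2\rho_0.$$

This contradicts (d), so (d) implies (a).

Finally, the solutions $u_n$ are $C_L$-Lipschitz, hence relatively compact. The mesh sizes $h_n\le2\rho(\mathcal T_n)$ tend to zero, and $u_n/(1+C_L\omega(h_n))$ is admissible in (1.1). So the cluster points are admissible. They are optimal because (4.2) gives $\langle u_n,f_n\rangle\to\mathrm{MK}(L,f)$. □

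Any two Finsler metrics are comparable. If $\mathrm{MK}_{\mathcal T_n}(L,f)\to\mathrm{MK}(L',f)$ for all $f$, then (d) holds, and consequently $\mathrm{MK}(L',\cdot)=\mathrm{MK}(L,\cdot)$.

### 4.2 Euclidean case

For the Euclidean cost, the lower bound in (4.2) is optimal up to a logarithm on every mesh.

**Proposition 4.3.** *If $L(x,\xi)=|\xi|$, there are absolute constants $c,C>0$ such that*

$$c\rho\le\mathrm{err}(L,\mathcal T)\le C\rho\log(1+\ell/\rho).$$

*Proof.* The lower bound was proved above with $c=1/3600$. Since $\mathrm{MK}_{\mathcal T}\le\mathrm{MK}$ here, it remains to approximate a solution of (1.1) by a $1$-Lipschitz element of $E_{\mathcal T}$. The triangles of $\widetilde{\mathcal T}$ have diameter at most $3\rho$.

**Step 1: a rounded cone in $\widetilde S_1$.** Set

$$r=64\rho,\qquad s(x)=\sqrt{|x|^2+r^2},\qquad\Gamma=s-r\log(s/r).$$

Differentiation gives $|\nabla\Gamma|\le1-r/s$ and $0\le D^2\Gamma\le I/s$. With $q_y$ as in (2.2), define

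$$\varphi_y(x):=\Gamma(y)+\nabla\Gamma(y)\cdot(x-y)+\frac{4\,q_y(x)}{s(y)},$$

$$b(a):=\min\{\varphi_y(a):\ y\text{ a node},\ |y-a|\le7\rho\}.$$

On the disc of centre $y$ and radius $7\rho$ we have $s\ge s(y)/2$. Thus, for $t=|a-y|\le7\rho$,

$$\varphi_y(a)\ge\Gamma(a)+\frac{t^2-4\rho t}{s(y)},\qquad\varphi_a(a)=\Gamma(a).$$

So $\Gamma-r\le b\le\Gamma$ at the nodes, and a minimizing $y$ satisfies $t\le4\rho$.

The triangles around $a$ then lie in that disc, where $q_y$ is $8\rho$-Lipschitz. On each of them, the interpolant of $q_y$ has gradient at most $16\rho$: either $q_y$ is affine there, or (F1) applies. The interpolant of $\varphi_y$ therefore has gradient at most

$$1-\frac r{s(y)}+\frac{64\rho}{s(y)}=1.$$

It dominates $b$ on these triangles and agrees with $b$ at $a$. Hence $b\in\widetilde S_1$. We denote by $b^z$ the function obtained in the same way from $\Gamma(\cdot-z)$ and $s(\cdot-z)$.

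**Step 2: two obstacles.** Let $\chi=(\ell-\frac12\mathrm{dist}(\cdot,\Omega))_+$. Its interpolant belongs to $\widetilde S_1$ by (F1). Let $\phi$ solve (1.1) and vanish at some point of $\overline\Omega$. By extension and truncation, we may assume that $\phi$ is $1$-Lipschitz on $\mathbb R^2$ and that $|\phi|\le\chi$.

Put $\eta=r+r\log(1+2\ell/r)$ and

$$\psi^+(a):=\min\Big\{\chi(a),\ \eta+\inf_{z\in\mathbb R^2}\big(\phi(z)+b^z(a)\big)\Big\}.$$

Since $\Gamma$ increases with $|x|$, we have $b^z(a)\ge\min(|a-z|,2\ell)-\eta$. We also have $\phi(z)\ge\phi(a)-\min(|a-z|,2\ell)$ and $b^a(a)\le r$. Consequently $\psi^+\in\widetilde S_1$, and $\phi\le\psi^+\le\phi+2\eta$ at the nodes.

The same construction for $-\phi$ gives $\psi^-$ with $-\psi^-\in\widetilde S_1$ and $\phi-2\eta\le\psi^-\le\phi$ at the nodes. Both obstacles vanish at all but finitely many nodes.

**Step 3: a function between them.** By Brouwer's theorem there is $u$ between $\psi^-$ and $\psi^+$ such that

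$$u=\max\{\psi^-,\min\{Au,\psi^+\}\}\quad\text{at every node}.$$

Suppose that $p=\nabla u|_T$ has norm greater than $1$ for some $T$. Let $g(x)=u(x)-p\cdot x$, and let $t$ be its value on $T$. At a pit of $g$ we would have $u<Au$, hence $u=\psi^+$, and (F2) applied to $\psi^+$ would give $|p|\le1$. So $g$ has no pit, and likewise no peak.

By the first part of Lemma 3.1, all components of $\{g<t\}$ and $\{g>t\}$ are unbounded. Outside a large disc, $g(x)=-p\cdot x$. Both sets are therefore connected, and $g\equiv t$ on only finitely many triangles. This contradicts the second part of the lemma.

Thus $u$ is admissible in (1.2). Since $|u-\phi|\le2\eta+2h$ on $\overline\Omega$, we obtain $\mathrm{err}(L,\mathcal T)\le4\eta+4h\le C\rho\log(1+\ell/\rho)$. □

### 4.3 Examples

**Short chains of flat angles.** Fix $\vartheta\in(0,\pi)$. Whenever a triangle has an angle greater than $\vartheta$ at $a$, draw arrows from $a$ to its other two vertices. Let $r$ be the largest distance from a node to a node reachable from it along arrows, and let $h_{\min}$ be the shortest edge length. Then

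$$\rho\le\frac{600}{\cos(\vartheta/2)}\Big(1+\frac r{h_{\min}}\Big)\Big(r+\frac{3h}2\Big).\tag{4.4}$$

To prove this, let $b_y(a)$ be the maximum of $|a'-y|$ over the nodes $a'$ reachable from $a$, including $a$ itself. It lies between $|a-y|$ and $|a-y|+r$, so its slope along edges is at most $M=1+r/h_{\min}$.

If the angle of $T$ at $a$ exceeds $\vartheta$, then $b_y\le b_y(a)$ on $T$. Otherwise, projection onto the bisector of this angle gives (2.4) with $\Lambda=M/\cos(\vartheta/2)$. Proposition 3.2 with $v=Q$ now yields (4.4).

In particular, when all edge lengths are comparable and $h\to0$, the scheme converges as soon as $r=o(\sqrt h)$. Neither the flatness of the triangles nor their number is otherwise restricted.

**One band of flat triangles.** Suppose that $\mathcal T$ contains a band of the type considered in [2] and [11]. In suitable Cartesian coordinates, it consists of the triangles $a_{i-1}a_ia_{i+1}$ for $|i|<N$, where $a_i=(is,0)$ for even $i$ and $a_i=(is,k)$ for odd $i$.

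Start a symmetric random walk on the indices at $0$, and stop it at $\pm m$, where $m\le N$. Each step has drift $k$, and the expected number of steps is $m^2$. Truncating the walk at a large time and using Lemma 2.1 gives $2\rho\ge ms-5km^2$. Therefore

$$\rho\ge\frac s4\min\Big\{N,\Big\lfloor\frac s{10k}\Big\rfloor\Big\}.$$

If $Ns$ and $s^2/k$ stay bounded below as $s\to0$, this single band of vanishing area makes the scheme fail, on some datum, for every Finsler metric.

**Dimension three.** Planarity cannot be dropped from Theorem 3.3, because of the tetrahedra known as slivers [6]. Take the nodes

$$(ih,\ jh,\ kh+(-1)^{i+j}h^3),\qquad(i,j,k)\in\mathbb Z^3,$$

with $h$ small, and call a node even or odd according to the parity of $i+j$. Each horizontal square of the lattice becomes a tetrahedron inscribed in a box of sides $h,h,2h^3$. Cut each remaining cell into five tetrahedra, the central one being spanned by the two even lower nodes and the two odd upper nodes.

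This is a conforming triangulation of $\mathbb R^3$ with circumradii $O(h)$, so the interpolant of $Q$ has gradient error $O(h)$. However, the midpoints of the two diagonals of a sliver are at distance $2h^3$. A $P_1$ function with gradient bounded by $M$ on that sliver has mixed second difference at most $4Mh^3$ there.

Summing over the $O(h^{-2})$ squares of a horizontal rectangle shows that every limit of locally equi-Lipschitz $P_1$ functions satisfies $\partial_1\partial_2u=0$. On these meshes the gradient of $Q$ is approximated at the optimal order, while the gradient of $x_1x_2$ cannot be approximated uniformly on any cube.
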